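# A Square-Root Law for Decision Trees Based on the Misclassification Error

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decision tree based on the misclassification error stops growing when no split improves its accuracy. This paper determines how large it can become before that happens, for two classes and $D$ independent, uniformly distributed binary attributes. If the class distribution depends on a bounded number of attributes, the fully grown static tree built from $n$ elements has expected size at most $\sqrt n$, and expected generalization gap at most $1/\sqrt n$, up to powers of $\ln n\ln D$. No pruning and no margin condition are needed. The exponent is exact: on pure noise, with $D\ge\log_2 n$ and $\ln D=n^{o(1)}$, the expected number of leaves is $n^{1/2+o(1)}$. In contrast, on pure noise with $\log_2 n\le D\le(\ln n)^{O(1)}$, the online trees mDT and hDT, which test every split statistically, have $n^{1-o(1)}$ leaves with probability tending to one.**

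***Index Terms*— Data stream, decision trees, misclassification error, overfitting, splitting criterion, tree size.**

## I. Introduction

### A. Motivation and Results

Rutkowski, Jaworski, Pietruczuk, and Duda [1] study three trees that use the misclassification error. The static tree smDT is grown greedily from a stored data set. The online tree mDT splits a leaf when the best accuracy gain exceeds the second best by a statistical threshold. The hybrid tree hDT splits when either this test or a test based on the Gini index succeeds. The hybrid is motivated by a weakness of the misclassification error: a node may admit no split that improves the accuracy, and the growth then halts.

We ask *how far the tree grows before it halts*. A natural test case is the distribution used in [1, Sec. II-B] to examine the Hoeffding bound, in which all combinations of binary attribute values and classes are equally likely. We call it *pure noise*. Here the halting rule might be expected to help very little. No class has a true majority anywhere, and the algorithm can choose among many attributes, so a split that improves the training accuracy by chance seems always to be at hand. In fact the rule reduces the size of the tree to about the square root of the number of elements.

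Throughout, there are two classes, and the $D$ attributes are independent, binary, and uniform. The contributions are the following.

1) If the class distribution depends on $r$ attributes, the fully grown smDT has on average at most $\sqrt n\,(\ln n\ln 2D)^{O(r+1)}$ leaves. Its training and true errors differ on average by at most $n^{-1/2}(\ln n\ln 2D)^{O(r+1)}$ (Theorem 1). The bounds are uniform over all such concepts, including those with tied classes.

2) On pure noise, with $D\ge\log_2 n$ and $\ln D=n^{o(1)}$, the expected number of leaves is $n^{1/2+o(1)}$ (Theorem 2). For fixed $r$ and this range of $D$, the worst-case exponent is therefore exactly $1/2$.

3) On pure noise, with $\log_2 n\le D\le(\ln n)^{O(1)}$, the mDT and hDT algorithms grow $n^{1-o(1)}$ leaves with high probability, for every fixed confidence level (Theorem 3). Asymptotically, the tree that tests its splits is thus far larger than the tree that does not.

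### B. Background of the Problem

It has long been known that a split reduces the misclassification error only if its children have different majority classes [2]. This property is a standard argument for strictly concave impurity measures [3]. The closest earlier work is that of Wilton and Ye [4]. They characterize the nodes at which growth halts and observe experimentally that halting protects against label noise. Their characterization concerns a single node and gives no rate of growth for the tree.

The known rates for other procedures are linear. Oates and Jensen [5] observed linear growth experimentally, even after pruning. Elomaa and Kääriäinen [6] proved it for trees that fit noisy data exactly using a numerical attribute. To our knowledge, the growth exponent of the greedy misclassification tree has not been determined before.

Online trees go back to Domingos and Hulten [7], and their thresholds were revised in [1], [8], [9]. Amoukou, Mishra, and Veloso [10] point out that a fixed-sample threshold, checked repeatedly, can produce a false split with probability one. Theorem 3 turns this known effect at one node into a growth rate for the whole tree.

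Our upper bound comes from reading a branch backward, from a node to the root. In idealized form the backward recursion is the tent map of slope $\sqrt2$, whose entropy $\ln\sqrt2$ is classical [11]. This explains the exponent, although no result of [11] is used. The main difficulty is that the same data are reused at every depth.

Section II proves the upper bound and Section III the matching lower bound. Section IV treats the online algorithms, and Section V concludes.

## II. Size of the Static Tree

### A. Preliminaries

The data are $n\ge3$ independent copies of $(X,Y)$, where $X$ is uniform on $\{-1,1\}^D$, $D\ge2$, and $Y\in\{-1,1\}$. We assume that $E[Y\mid X]$ is a function of $r$ attributes, called *relevant*. The other attributes are *irrelevant*. For pure noise, $r=0$ and $EY=0$.

A *cell* $c$ of depth $j$ is obtained by fixing the values of $j$ attributes. Put $n_j=n2^{-j}$ and $\mu(c)=E[Y\mid X\in c]$. Let $m(c)$ be the number of data elements in $c$. Let $s(c)$ and $t_i(c)$ be the sums of $Y$ and of $YX_i$ over these elements.

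The majority class makes $(m-|s|)/2$ errors in $c$. A split on attribute $i$ gives children with label sums $(s\pm t_i)/2$. Hence the accuracy gain of [1] is

$$\Delta g_i(c)=\frac{\max\{|t_i(c)|-|s(c)|,\,0\}}{2m(c)}.\tag{1}$$

The smDT algorithm splits a node on the attribute with the largest $|t_i|$, taking the smallest index in case of a tie, provided that $|t_i|>|s|$. Otherwise the node is a leaf and predicts a majority class. This is the implementation, mentioned in [1], that makes no split at zero gain. An attribute already fixed in $c$ has $|t_i|=|s|$ and is never chosen. Both children of a split are nonempty.

Let $L$ be the number of leaves, so that $L\le n$. Let $\Gamma$ be the absolute difference between the training error and the true error of the tree. The letter $C$ denotes absolute constants that may change from line to line.

Let $Z$ be a simple symmetric random walk, and put $\beta_m(x)=P(Z(m)=x)$. Stirling's formula gives, for $|x|\le m/2$ and $x\equiv m \pmod 2$,

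$$\beta_m(x)=\sqrt{\frac{2}{\pi m}}\exp\left(-\frac{x^2}{2m}+O\Big(\frac1m+\frac{x^4}{m^3}\Big)\right).\tag{2}$$

We also use Hoeffding's inequality

$$P(|Z(m)|>x)\le 2e^{-x^2/(2m)},\tag{3}$$

and the standard fact that a binomial variable with variance $\sigma^2$ takes each value with probability at most $C/\sigma$.

Put $\Lambda=100\ln n\,\ln(2D)$, so that $\Lambda>150$. Let $G$ be the event that every cell whose depth $j$ satisfies $n_j\ge\Lambda$ obeys

$$|m(c)-n_j|\le\sqrt{n_j\Lambda},\qquad |s(c)-n_j\mu(c)|\le\sqrt{n_j\Lambda}.\tag{4}$$

By Bernstein's inequality, each condition fails with probability at most $2e^{-0.3\Lambda}$. There are at most $(2D+1)^{\log_2n}\le e^{0.03\Lambda}$ such cells. Therefore $P(G^c)\le n^{-2}$.

### B. Main Result

*Theorem 1:* There is an absolute constant $C$ such that, for all $n\ge3$, all $D\ge2$, and every concept with $r$ relevant attributes as above, the smDT satisfies

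$$EL\le(C\Lambda)^{2r+3}\sqrt n,\qquad E\Gamma\le\frac{(C\Lambda)^{2r+3}}{\sqrt n}.\tag{5}$$

*Proof:* If $n<\Lambda^3$, the claim follows from $L\le n$ and $\Gamma\le1$. Otherwise choose the integer $J$ with $\Lambda^3\le n_J<2\Lambda^3$. For $1\le k\le J$, let $U_k$ be the number of nodes of depth $k$ whose parent is split on an irrelevant attribute. We first bound $E[U_k;G]$.

*Step 1 (description of a branch).* Consider a chain of cells $c_0\supset\dots\supset c_k$, where step $j$ leads from $c_j$ to $c_{j+1}$. Its *template* consists of:

- the $k$ attribute values taken along the chain;
- the set $I$ of steps that use irrelevant attributes, with $k-1\in I$;
- the relevant attributes used at the other steps.

There are at most $2^k(k+1)^r$ templates. Fix one. A chain is then specified by a sequence $\mathbf i=(i_j)_{j\in I}$ of distinct irrelevant attributes.

We have $|I|\ge k-r$, and $I$ consists of at most $r+1$ maximal runs $\{a,\dots,b-1\}$. The mean $\mu_j=\mu(c_j)$ does not depend on $\mathbf i$, and it is constant for $a\le j\le b$ in each run. Write $m_j=m(c_j)$ and $s_j=s(c_j)$. For $j\in I$ put

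$$h_j=|2s_{j+1}-s_j|=|t_{i_j}(c_j)|,\qquad \rho_j=2m_{j+1}-m_j .$$

Suppose that $G$ holds and the chain is a branch of the tree. For $j\in I$, the two children of $c_j$ have equal expected label sums, and $h_j$ is the absolute difference of their actual sums. So (1) and (4) give

$$|m_j-n_j|\le\sqrt{n_j\Lambda}\quad(j\le k),\qquad |s_j|<h_j\le\sqrt{2n_j\Lambda}\quad(j\in I).\tag{6}$$

Together with (4), this yields $|\mu_j|\le3\sqrt{\Lambda/n_j}<0.02$ for $j\in I$. Templates that violate this inequality contribute nothing and are discarded.

The *trajectory* of the chain is the list of pairs $(m_j,s_j)$, for $a\le j\le b$ and all runs. We call it *admissible* if its entries satisfy (6). In that case $|\rho_j|\le3\sqrt{n_j\Lambda}$ for $j\in I$, and $|s_b|\le2\sqrt{n_b\Lambda}$ at the end of every run.

*Step 2 (probability of a trajectory).* For fixed $\mathbf i$, the pairs $(m_j,s_j)$ form a Markov chain, because the elements of each class are thinned independently at every step. At a step $j\in I$, each element is retained with probability $1/2$. Omit the index $j$ and put $t=2s_{j+1}-s_j$. The transition probability is

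$$\beta_{(m+s)/2}\Big(\frac{\rho+t}2\Big)\,\beta_{(m-s)/2}\Big(\frac{\rho-t}2\Big).$$

On an admissible trajectory, $s$, $t$, and $\rho$ are $O(\sqrt{m\Lambda})$. If the above product is nonzero, (2) shows that it equals

$$\frac4{\pi m}\exp\left(-\frac{\rho^2+t^2}{2m}+O\Big(\frac{\Lambda^{3/2}}{\sqrt{n_j}}\Big)\right)
=\beta_m(\rho)\cdot2\beta_m(h)\cdot e^{O(\Lambda^{3/2}/\sqrt{n_j})}.\tag{7}$$

The errors in the exponents have a bounded sum over $j<J$, since they grow geometrically and $n_J\ge\Lambda^3$.

Next we bound the probability of the first pair $(m_a,s_a)$ of a run, given the earlier part of the trajectory. There are three cases.

- If $a=0$, then $m_0=n$, and the number of positive elements is binomial with variance at least $n/5$. The probability is at most $C/\sqrt n$.
- If $a>0$ and the run is the first one, the two class counts in $c_a$ are trinomial, with probabilities in $[0.49\cdot2^{-a},0.26]$. The first count, and the second given an admissible first, are binomial with variances at least $n_a/C$. The probability is at most $C/n_a$.
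- Otherwise, let the preceding run end in $c_{b'}$, and put $l=a-b'\ge1$. Each class has at least $0.4n_{b'}$ elements in $c_{b'}$. An element of class $y$ reaches $c_a$ with probability $2^{-l}(1+y\mu_a)/(1+y\mu_{b'})\in[0.9\cdot2^{-l},0.55]$. The two counts are independent binomials with variances at least $n_a/C$, and the bound $C/n_a$ holds again.

Put $e_0=C/\sqrt n$ and $e_a=C/n_a$ for $a>0$. An admissible trajectory thus has probability at most

$$C\prod_{\text{runs}}e_a\prod_{j\in I}\beta_{m_j}(\rho_j)\prod_{j\in I}2\beta_{m_j}(h_j).\tag{8}$$

*Step 3 (choice of attributes).* Fix the sizes $\mathbf m$ of an admissible trajectory and consider an auxiliary experiment. Give each irrelevant attribute $i$ an independent walk $Z_i$. For $j\in I$ in increasing order, select the not yet selected attribute with the largest $|Z_i(m_j)|$, breaking ties by the smallest index. Let $W_{\mathbf i}(\mathbf m,\mathbf h)$ be the probability that $\mathbf i$ is selected, given that $|Z_{i_j}(m_j)|=h_j$ for all $j\in I$. The walks are independent and only one sequence is selected, so

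$$\sum_{\mathbf i}\ \sum_{\mathbf h>0}W_{\mathbf i}(\mathbf m,\mathbf h)\prod_{j\in I}2\beta_{m_j}(h_j)\le1 .\tag{9}$$

Return to the data, with $\mathbf i$ fixed. Condition on all labels and, for each element, on the last cell of the chain that contains it. This determines the trajectory. For an irrelevant attribute $i$ outside $\mathbf i$, the products $YX_i$ remain independent fair signs on all elements. For $i=i_j$, they remain independent fair signs on the elements outside $c_j$, while $|t_{i_j}(c_j)|=h_j$. These signs are also independent across attributes.

Consider the values $|t_i(c_l)|$, for $l\in I$ and irrelevant $i$ not used before step $l$. By the preceding paragraph, they have the same joint law as the values $|Z_i(m_l)|$ in the conditioned auxiliary experiment. If the chain is a branch of the tree, each $i_j$ wins among the unused irrelevant attributes at $c_j$. This event has conditional probability exactly $W_{\mathbf i}(\mathbf m,\mathbf h)$.

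*Step 4 (reversal).* The inequality $|s_j|<h_j$ forces $s_{j+1}$ to have the sign of $2s_{j+1}-s_j$. Therefore

$$s_j=2s_{j+1}-h_j\operatorname{sgn}(s_{j+1}),\qquad j\in I.\tag{10}$$

An admissible trajectory is consequently determined by $\mathbf m$, by $\mathbf h$, and by the final sum $s_b$ of each run. In particular, no sum over the signs of the $2s_{j+1}-s_j$ is needed.

Multiply (8) by $W_{\mathbf i}(\mathbf m,\mathbf h)$ and sum in the following order.

- Sum over $\mathbf i$ and $\mathbf h$, using (9).
- Sum over the sizes inside each run, using $\sum_{m_{j+1}}\beta_{m_j}(2m_{j+1}-m_j)=1$.
- Sum over $m_a$ and $s_b$ for each run. There is one choice of $m_a$ if $a=0$, and at most $3\sqrt{n_a\Lambda}$ otherwise. There are at most $5\sqrt{n_b\Lambda}$ choices of $s_b$.

Including its factor $e_a$, each run contributes at most $C\Lambda\sqrt{n_b/n_a}=C\Lambda\,2^{-(b-a)/2}$. Summing over the templates gives

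$$E[U_k;G]\le2^k(k+1)^r(C\Lambda)^{r+1}2^{-(k-r)/2}\le(C\Lambda)^{2r+1}2^{k/2}.\tag{11}$$

*Step 5 (summation over depths).* Let $V_k$ be the number of all nodes of depth $k$. A branch has at most $r$ relevant steps. Hence $V_k\le2^r+\sum_{l=0}^r2^lU_{k-l}$, where $U_j=0$ for $j\le0$. It follows that

$$E[V_k;G]\le(C\Lambda)^{2r+1}2^{k/2},\qquad 0\le k\le J.\tag{12}$$

On $G$, a node of depth $J$ contains at most $4\Lambda^3$ elements, and so at most that many leaves. Thus $L\le\sum_{k<J}V_k+4\Lambda^3V_J$. Since $2^{J/2}\le\sqrt n\,\Lambda^{-3/2}$ and $P(G^c)\le n^{-2}$, the first bound in (5) follows.

For the second bound, compare the two errors leaf by leaf:

$$\Gamma\le\frac1{2n}\sum_{\text{leaves }c}\big|s(c)-n_{\operatorname{depth}(c)}\,\mu(c)\big|.$$

On $G$, a leaf of depth $k<J$ contributes at most $\sqrt{n_k\Lambda}$ to the sum. All leaves within a node $c$ of depth $J$ together contribute at most $m(c)+n_J\le6\Lambda^3$. By (12),

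$$E\Gamma\le n^{-1}(C\Lambda)^{2r+1}\big(J\sqrt{n\Lambda}+6\Lambda^{3/2}\sqrt n\big)+n^{-2}.$$

As $J\le\Lambda$, this proves (5). ∎

*Example 1:* Consider pure noise. There are at most $(8D)^\ell$ labeled trees with at most $\ell$ leaves, and each fits the data exactly with probability $2^{-n}$. So with probability at least $1-2^{-n/2}$, every tree without training errors has more than $n/(2\log_2 8D)$ leaves. Such a tree has $\Gamma=1/2$. For $D$ polynomial in $n$, the smDT instead has $EL=O(\sqrt n\ln^6n)$ and $E\Gamma=O(n^{-1/2}\ln^6n)$.

## III. Sharpness of the Exponent

On pure noise, the largest $|t_i|$ at depth $j$ is typically close to

$$H_j=\sqrt{2n_j\ln D}.$$

The next example shows what would happen under exact equality. It serves only as an illustration.

*Example 2:* Put $u=|s|/H_j$. A node is split if $u<1$, and its children then have the values $(1\pm u)/\sqrt2$. Let $\alpha=\sqrt2-1$. If $u<\alpha$, both children lie in $(\alpha,1)$. If $\alpha<u<1$, one child is a leaf and the other lies below $\alpha$. Starting from $u=0$, the numbers of split nodes at successive depths are $1,2,2,4,4,8,8,\dots$. After $\log_2n$ levels this gives about $\sqrt n$ nodes.

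*Theorem 2:* Let the data be pure noise, and let $n\to\infty$ with $D\ge\log_2n$ and $\ln D=n^{o(1)}$. Then the smDT satisfies

$$EL=n^{1/2+o(1)}.$$

If in addition $\ln D/\ln\ln n\to\infty$, then $\ln L/\ln n\to1/2$ in probability.

*Proof:* Since $\Lambda=n^{o(1)}$, the upper bounds follow from Theorem 1 and Markov's inequality.

For the lower bounds, fix an integer $q\ge2$ and put $\varepsilon=2^{-q}/16$. Let $k$ be the largest even integer not exceeding $(1-\varepsilon)\log_2n$. At every depth $j\le k$ we have $n_j\ge n^\varepsilon$, and at least $\varepsilon D$ attributes are unused. The estimates below hold for large $n$, uniformly in $j$.

A word $w\in\{-1,1\}^k$ defines a chain $c_0\supset\dots\supset c_k$ as follows. At $c_j$, take the unused attribute $i$ with the largest $|t_i(c_j)|$, breaking ties by the smallest index. Call this largest value $h_j$. Ignoring the halting rule, pass to the child with

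$$X_i=w_j\operatorname{sgn}(t_i(c_j))\operatorname{sgn}(s_j),\qquad\text{where }\operatorname{sgn}0=1.$$

Then $|s_{j+1}|=\big|h_j+w_j|s_j|\big|/2$. Different words lead to different cells.

Call step $j$ *regular* if $|h_j/H_j-1|\le\varepsilon$. Let $B_j$ be the event that $|s_0|\le\varepsilon H_0$, that all steps before $j$ are regular, and that $|m_l-n_l|\le\sqrt{n_l\Lambda}$ for all $l\le j$. Let $\mathcal F_j$ be generated by the labels and by the identities and data columns of the attributes chosen before step $j$. Then $B_j\in\mathcal F_j$.

*Step 1 (regular steps).* We claim that on $B_j$, for $j<k$,

$$P(\text{step }j\text{ is not regular}\mid\mathcal F_j)\le D^{-\varepsilon}.\tag{13}$$

Given $\mathcal F_j$, the unused columns are independent, and each is conditioned only on having lost at the earlier steps. For one such attribute $i$, the values $t_i(c_l)$, $l\le j$, are therefore distributed as $Z(m_l)$ conditioned on $A=\bigcap_{l<j}A_l$. Here $A_l=\{|Z(m_l)|\le h_l\}$, with strict inequality if the tie rule requires it.

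The process $|Z|$ has the law of the chain $R(m+1)=|R(m)+\xi_{m+1}|$, driven by independent fair signs. For a fixed starting point, this chain is nondecreasing in every sign. Harris' inequality [12] states that two decreasing events of independent variables are nonnegatively correlated. An increasing and a decreasing event are then nonpositively correlated. Since $A$ is decreasing and $m_j=(1+o(1))n_j$, (3) gives

$$P\big(|Z(m_j)|>(1+\varepsilon)H_j\mid A\big)\le2D^{-1-2\varepsilon}.\tag{14}$$

For a bound in the other direction, take $z\equiv m_j\pmod2$ with

$$(1-\varepsilon)H_j\le z\le(1-\varepsilon)H_j+\sqrt{m_j}.$$

Then $z\le H_j$. By (2), $Z(m_j)$ lies in this interval with probability $D^{-(1-\varepsilon)^2+o(1)}$. Write $P_z$ for probability given $Z(m_j)=z$. Fix a large constant $\ell=\ell(\varepsilon)$ and write $A=A'\cap A''$. The event $A'$ comprises the constraints with $l>j-\ell$, and $A''$ comprises the rest.

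For $l<j$ we have $z\le H_l/\sqrt2$ and $h_l\ge(1-\varepsilon)H_l$. So $A_l$ holds whenever $|Z(m_l)-z|\le H_l/5$. By (3), this fails under $P_z$ with probability $o(1)$. Hence $P_z(A')\ge1/2$.

If $j<\ell$, the event $A''$ is certain. Otherwise put $l=j-\ell$, $M=m_l-m_j$, and $\phi(x)=P(A''\mid Z(m_l)=x)$. By the Markov property,

$$P_z(A'')=\sum_x\phi(x)\beta_M(x-z),\qquad P(A'')=\sum_x\phi(x)\beta_{m_l}(x).$$

The function $\phi$ vanishes for $|x|>2H_l$. Moreover, $z\le2^{-\ell/2}H_l$ and $M=(1-2^{-\ell}+o(1))m_l$. On the support of $\phi$ we therefore have

$$\frac{(x-z)^2}{2M}-\frac{x^2}{2m_l}\le C2^{-\ell/2}\ln D .$$

For $\ell$ large enough, (2) yields $\beta_M(x-z)\ge D^{-\varepsilon/2}\beta_{m_l}(x)$. Harris' inequality under $P_z$ now gives

$$P_z(A)\ge P_z(A')P_z(A'')\ge\tfrac12D^{-\varepsilon/2}P(A).$$

Summing over $z$, we obtain

$$P\big(|Z(m_j)|\ge(1-\varepsilon)H_j\mid A\big)\ge D^{-(1-\varepsilon)^2-\varepsilon/2+o(1)}\ge D^{-1+\varepsilon}.\tag{15}$$

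By (14), (15), and the independence of the unused columns, the left side of (13) is at most $2D^{-2\varepsilon}+\exp(-\varepsilon D^\varepsilon)\le D^{-\varepsilon}$. This proves the claim.

It follows that $P(B_{j+1})\ge(1-D^{-\varepsilon})P(B_j)-P(G^c)$. Since $P(B_0)\to1$, every word satisfies

$$P(B_k)\ge p_n:=P(B_0)(1-D^{-\varepsilon})^k-kn^{-2}=n^{-o(1)}.\tag{16}$$

If $\ln D/\ln\ln n\to\infty$, then $kD^{-\varepsilon}\to0$ and $p_n\to1$.

*Step 2 (words that avoid halting).* Let $\mathcal W$ be the set of words with $w_j=-1$ for all odd $j$, and $w_j=1$ for all $j\equiv2q-2\pmod{2q}$. Then $|\mathcal W|\ge2^{(1-1/q)k/2}$. For $w\in\mathcal W$, define $u_0=0$ and $u_{j+1}=(1+w_ju_j)/\sqrt2$. With $\alpha=\sqrt2-1$, we have for even $j$

$$u_{j+2}=\frac{\alpha-w_ju_j}2,\qquad\text{so that}\qquad u_j\in[0,\alpha].$$

The distance $\alpha-u_{j+2}$ is at least $\alpha/2$ if $w_j=1$. It equals $(\alpha-u_j)/2$ if $w_j=-1$, which happens for at most $q-1$ consecutive even $j$. Hence $\alpha-u_j\ge2^{-q}\alpha$ for even $j$, and then

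$$u_{j+1}\le1-\frac{\alpha-u_j}{\sqrt2}\le1-4\varepsilon.$$

Thus $u_j\le1-4\varepsilon$ for all $j$.

Put $v_j=|s_j|/H_j$. On $B_k$ we show by induction that $c_j$ is a node of the smDT and that $|v_j-u_j|<3\varepsilon$. This holds for $j=0$. If it holds for some $j<k$, then $v_j<1-\varepsilon\le h_j/H_j$. So the smDT splits $c_j$ on the chosen attribute, and

$$v_{j+1}=\frac{h_j/H_j+w_jv_j}{\sqrt2},\qquad |v_{j+1}-u_{j+1}|\le\frac{4\varepsilon}{\sqrt2}<3\varepsilon .$$

Each word in $\mathcal W$ therefore gives a node of depth $k$ with probability at least $p_n$. Consequently,

$$EL\ge p_n|\mathcal W|\ge n^{(1-\varepsilon)(1-1/q)/2-o(1)}.$$

If $p_n\to1$, apply Markov's inequality to the number of failing words. It shows that $L\ge|\mathcal W|/2$ with probability tending to one. Letting $q\to\infty$ completes the proof. ∎

## IV. Comparison With the Online Algorithms

In the online trees of [1], a new leaf starts with empty statistics. After each element that reaches it, the leaf computes the gains (1) from the $m$ elements it has collected. The mDT splits when the two largest gains satisfy

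$$\Delta g_{(1)}-\Delta g_{(2)}>\gamma/\sqrt m.\tag{17}$$

Here $\gamma=z_{(1-\delta)}/\sqrt2$, and $z_{(1-\delta)}$ is a standard normal quantile. The hDT splits when (17) or its Gini criterion holds.

In the static tree, a child inherits a label sum that was made large by the choice of the split, and the next split must overcome this sum. The online tree discards it. The next theorem shows that the test (17) does not make up for the loss.

*Theorem 3:* Fix $\gamma>0$ and $\kappa>1$, and let $\log_2n\le D\le(\ln n)^\kappa$. Consider an online tree that starts each leaf with empty statistics, splits only on unused attributes, and splits a leaf no later than the first time that (17) holds there. After $n$ elements of pure noise, it has at least $n^{1-o(1)}$ leaves with probability tending to one. In particular, this holds for the mDT and the hDT.

*Proof:* Fix $\varepsilon\in(0,1/2)$, and put $k=\lfloor(1-2\varepsilon)\log_2n\rfloor$ and $N=\lfloor n^\varepsilon\rfloor$. Extend the stream indefinitely.

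A newly created leaf of depth $j<k$ has $d\ge2\varepsilon D$ unused attributes. Consider the elements that subsequently fall into its cell. As functions of their number $m$, the sum $s$ and the $d$ sums $t_i$ are independent simple random walks, independent of the past. By (1), condition (17) holds if one $|t_i|$ exceeds the absolute values of the other $d$ walks by more than $2\gamma\sqrt m$.

Let $Q=\lceil\ln^2n\rceil$ and $M_l=Q^l$. Consider the indices $l$ with $n^{\varepsilon/2}\le M_{l-1}$ and $M_l\le N$. For large $n$, their number lies between $(\ln n)^{3/4}$ and $\ln n$. By (3), except with probability $1/n$, all $d+1$ walks have absolute value at most $\sqrt{M_l}$ at time $M_{l-1}$, for all these $l$.

Put $M=M_l-M_{l-1}\ge M_l/2$ and $x=\sqrt{2\ln4D}$. Call $l$ a *success* if, between the times $M_{l-1}$ and $M_l$:

- the increment of some $t_i$ exceeds $(x+3\gamma+3)\sqrt M$ in absolute value;
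- the increments of the other $d$ walks are at most $x\sqrt M$ in absolute value.

Outside the exceptional event, a success implies (17) at time $M_l$, because $(3\gamma+3)\sqrt M-2\sqrt{M_l}>2\gamma\sqrt{M_l}$.

For a given $i$, (2) shows that the first requirement has probability at least $D^{-1}e^{-C_\gamma\sqrt{\ln D}}$, where $C_\gamma$ depends only on $\gamma$. By (3), the second requirement, which is independent of the first, has probability at least $1/2$. The resulting events for different $i$ are disjoint. A success therefore has probability at least

$$\varepsilon e^{-C_\gamma\sqrt{\ln D}}\ge(\ln n)^{-1/4}$$

for large $n$. Successes for different $l$ are independent. So the probability that the leaf is not split within its first $N$ elements is at most $e^{-\sqrt{\ln n}}+1/n$.

Now fix a sequence of $k$ branch directions. Once the node of depth $j$ on this branch exists, the expected number of stream elements needed for $N$ of them to fall into its cell is $2^jN$. The sum of these expectations over $j<k$ is at most $n^{1-\varepsilon}$. By Markov's inequality, the branch fails to reach depth $k$ by time $n$ with probability at most

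$$k\big(e^{-\sqrt{\ln n}}+1/n\big)+n^{-\varepsilon}=o(1).$$

A second application of Markov's inequality shows that, with probability tending to one, at least half of the $2^k$ branches reach depth $k$. The tree then has at least $n^{1-2\varepsilon}/4$ leaves. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

Theorem 3 covers every threshold of the form (17), however large the constant $\gamma$. It does not cover thresholds for which $\gamma$ grows with $m$, or the sequential tests of [10].

## V. Conclusion

For two classes and independent uniform binary attributes, the halting of the misclassification criterion acts as a strong regularizer. With a bounded number of relevant attributes, $D\ge\log_2 n$, and $\ln D=n^{o(1)}$, the worst-case expected size of the fully grown static tree is $n^{1/2+o(1)}$, and pure noise attains it. For polylogarithmic $D$ in this range, the online trees of [1] grow almost linearly on the same noise.

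These results concern size and overfitting. A tree that halts early may still be far from the optimal classifier. The logarithmic factors have not been optimized, and we make no claim about the sample size at which the asymptotic ordering of the algorithms becomes visible. Identity (10) and the estimate (7) rely on two classes and on balanced splits. The exponents for more classes, biased attributes, and numerical attributes remain open.

## References

[1] L. Rutkowski, M. Jaworski, L. Pietruczuk, and P. Duda, "A new method for data stream mining based on the misclassification error," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 5, pp. 1048–1059, 2015.

[2] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and Regression Trees*. Belmont, CA, USA: Wadsworth, 1984.

[3] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, vol. 58, no. 1, pp. 109–128, 1999.

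[4] J. Wilton and N. Ye, "Robust loss functions for training decision trees with noisy labels," in *Proc. AAAI Conf. Artif. Intell.*, 2024, arXiv:2312.12937.

[5] T. Oates and D. Jensen, "The effects of training set size on decision tree complexity," in *Proc. 6th Int. Workshop Artif. Intell. Statist.*, 1997, pp. 379–390.

[6] T. Elomaa and M. Kääriäinen, "An analysis of reduced error pruning," *J. Artif. Intell. Res.*, vol. 15, pp. 163–187, 2001.

[7] P. Domingos and G. Hulten, "Mining high-speed data streams," in *Proc. 6th ACM SIGKDD Int. Conf. Knowl. Discovery Data Mining*, 2000, pp. 71–80.

[8] R. De Rosa and N. Cesa-Bianchi, "Confidence decision trees via online and active learning for streaming data," *J. Artif. Intell. Res.*, vol. 60, pp. 1031–1055, 2017.

[9] M. Jaworski, P. Duda, and L. Rutkowski, "New splitting criteria for decision trees in stationary data streams," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, pp. 2516–2529, 2018.

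[10] S. I. Amoukou, S. Mishra, and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference," in *Proc. Int. Conf. Mach. Learn.*, 2026, arXiv:2605.31239.

[11] M. Misiurewicz and W. Szlenk, "Entropy of piecewise monotone mappings," *Studia Math.*, vol. 67, no. 1, pp. 45–63, 1980.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, no. 1, pp. 13–20, 1960.
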